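# Existence thresholds for efficient solutions of multiobjective linear programs with interval costs and interval weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval costs and interval weights give rise to six concepts of efficiency in multiobjective linear programming, and solutions of the more robust kinds may fail to exist. We ask which interval data ensure existence on every polytope whose variables take at most $k+1$ values each at the vertices. Allowing cost columns to be repeated, we characterize these data for all six concepts. The main case is a solution that is optimal for all weights under one admissible cost matrix. If costs and weights have relative accuracies $\varepsilon,\delta<1$, such a solution exists in every instance if and only if $\frac{1+\varepsilon}{1-\varepsilon}\ge\left(\frac{1+\delta}{1-\delta}\right)^k$. This threshold does not involve the number of variables, constraints or criteria. Finding the guaranteed solution takes one linear program for $k=1$, but is NP-hard for $k=2$. For vertices in $\{0,1,2\}^n$, $p$ criteria, cost columns of polynomially comparable size and $\varepsilon/\delta=K\ge 8$, the worst-case number of calls to a linear optimization oracle is $\exp(\Theta(p/K^2))$, up to polynomial factors.

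**Keywords** Multiobjective linear programming · Interval analysis · Weighted scalarization · Lattice polytope · Computational complexity

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a nonempty polytope and let $C\in\mathbb R^{p\times n}$. We study the multiobjective linear program

$$\max\ Cx\ \text{ subject to }\ x\in P \tag{1}$$

through its weighted sum scalarizations

$$\max\ \lambda^TCx\ \text{ subject to }\ x\in P. \tag{2}$$

The costs range over an interval matrix $\mathbf C=[\underline C,\overline C]$ with midpoint $C_c$ and radius $C_\Delta$. The weights range over an interval vector $\boldsymbol\lambda=[\underline\lambda,\overline\lambda]$ with midpoint $\lambda_c$, radius $\lambda_\Delta$ and $\underline\lambda>0$.

Interval weights go back to Steuer (1976) and interval costs to Bitran (1980). Hladík (2023) combined them. He called a point $x^*\in P$ (I)-efficient, …, (VI)-efficient if the statement "$x^*$ is optimal to (2)" holds under the corresponding quantification in Table 1. He characterized each concept for a given point and determined the complexity of testing it. He also noted that the more robust solutions may be absent. His method for finding a solution covers case (I), and for the other cases he suggested trying the optimum for the midpoint data.

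In cases (IV) and (V), wider weights work against existence and wider costs work for it. This raises the question of the present paper: *how wide must the costs be, compared with the weights, for a solution to be sure to exist?* Case (V) is the more demanding one. It fits a planner who may set tariffs or scores within given tolerances, must announce them once, and wants all parties with weights in $\boldsymbol\lambda$ to agree on one optimal plan.

**Guaranteed existence.** We say that $P$ has *height* $k\ge1$ if each coordinate takes at most $k+1$ distinct values on the vertices of $P$. Examples are polytopes with vertices in $\{0,\dots,k\}^n$, such as flow polytopes with integer data and capacities at most $k$.

The pair $(\mathbf C,\boldsymbol\lambda)$ *guarantees* a concept of efficiency at height $k$ if a solution of that kind exists in every problem such that

- the feasible set is a polytope of height $k$, in any dimension;
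- the weights range over $\boldsymbol\lambda$;
- each column of the interval cost matrix is a column of $\mathbf C$.

Columns may be repeated, and the copies vary independently. Repetition matters only for the necessity of our conditions.

The answer is expressed by the following notion. A *$k$-ladder* consists of matrices $C^0,\dots,C^k\in\mathbf C$ and vectors $t^1,\dots,t^k\in\mathbb R^n$ such that for every $\lambda\in\boldsymbol\lambda$ there is a scalar $w\ge0$ with

$$(C^0)^T\lambda\le wt^1\le (C^1)^T\lambda\le wt^2\le\dots\le wt^k\le (C^k)^T\lambda. \tag{3}$$

The conditions become explicit for data with *relative accuracies* $\varepsilon,\delta\in[0,1)$, that is,

$$C_\Delta=\varepsilon|C_c|,\qquad \lambda_\Delta=\delta\lambda_c. \tag{4}$$

We then write $\rho:=\frac{1+\varepsilon}{1-\varepsilon}$ and $\kappa:=\frac{1+\delta}{1-\delta}$.

**Table 1** Conditions for guaranteed existence at height $k$

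| Case | Quantification | Guaranteed by $(\mathbf C,\boldsymbol\lambda)$ iff | Guaranteed by all data (4) iff |
|---|---|---|---|
| (I) | $\exists\lambda\ \exists C$ | always | always |
| (II) | $\exists\lambda\ \forall C$ | $C_\Delta=0$ | $\varepsilon=0$ |
| (III) | $\forall C\ \exists\lambda$ | $C_\Delta=0$ | $\varepsilon=0$ |
| (IV) | $\forall\lambda\ \exists C$ | a 1-ladder exists | $\rho\ge\kappa$ |
| (V) | $\exists C\ \forall\lambda$ | a $k$-ladder exists | $\rho\ge\kappa^k$ |
| (VI) | $\forall\lambda\ \forall C$ | $C_\Delta=0$ and a 1-ladder exists | $\varepsilon=\delta=0$ |

**Related work.** The tolerance approach (Wendell 1985; Hansen et al. 1989) measures how far costs or weights can move before a given solution loses optimality. We need to know that *some* solution has a large tolerance after a suitable choice of costs.

The closest results of this kind that we know are isolation lemmas (Mulmuley et al. 1987; Klivans and Spielman 2001) and their counterparts in smoothed analysis (Röglin and Vöcking 2007; Friedlander 2026). They choose the costs at random, and the general tolerances they give decrease with the dimension. Corollary 2 shows that a deliberate choice loses only a factor $k+1$ in any dimension, and that this factor is optimal.

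For 0/1 polytopes it is a familiar device to move every cost to the endpoint that favors the given solution (Yaman et al. 2001; Makarychev and Makarychev 2020). For $k\ge2$, a variable at an intermediate value has no favorable endpoint, and a different argument is needed.

**Roadmap.** Section 2 proves the entries of Table 1, and Sect. 3 gives examples. Section 4 contains an approximate version for arbitrary polytopes and studies the complexity of finding the guaranteed solution.

**Notation.** Inequalities, absolute values, and the positive and negative parts $a^+,a^-\ge0$ are taken entrywise. We write $e$ for the all-ones vector and $C_{*j}$ for the $j$th column of $C$. A *certificate* of a (V)-efficient point is a matrix $C\in\mathbf C$ under which the point is optimal for all $\lambda\in\boldsymbol\lambda$.

## 2 Existence on polytopes of bounded height

Whenever a point is optimal to (2), so are all vertices of the smallest face containing it. These vertices therefore inherit each of the six kinds of efficiency, and it suffices to look for efficient vertices.

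### 2.1 Grids of objective vectors

Cut the space of objective vectors by $k$ hyperplanes in each coordinate direction. We show that some cell of this grid lies in a single normal cone of $P$. The proof is a separable variant of the classical argument that a farthest point of a convex body is exposed.

**Lemma 1** *Let $P$ have height $k$ and let $t^1,\dots,t^k\in\mathbb R^n$. There are a vertex $x^*$ and indices $i_1,\dots,i_n\in\{0,\dots,k\}$ with the following property. If $a\in\mathbb R^n$ and $w\ge0$ satisfy, for every $j$,*

$$wt^l_j\le a_j\ \text{ for all } l\le i_j,\qquad a_j\le wt^l_j\ \text{ for all } l>i_j, \tag{5}$$

*then $x^*$ maximizes $a^Tx$ on $P$.*

**Proof** Choose numbers $v_{j0}<\dots<v_{jk}$ that include all values of $x_j$ at the vertices. Define

$$\varphi_j(v_{ji}):=\sum_{l=1}^{i}t_j^l\,(v_{jl}-v_{j,l-1}),\qquad \Phi(x):=\sum_{j=1}^n\varphi_j(x_j). \tag{6}$$

Let $x^*$ maximize $\Phi$ over the vertices, and define $i_j$ by $x_j^*=v_{j,i_j}$.

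Let $y$ be any vertex. If $y_j>x^*_j$, multiply the second inequality in (5) by $v_{jl}-v_{j,l-1}$ and sum over the steps from $x_j^*$ to $y_j$. If $y_j<x_j^*$, do the same with the first inequality. In either case, and trivially if $y_j=x^*_j$,

$$a_j(y_j-x_j^*)\le w\big(\varphi_j(y_j)-\varphi_j(x^*_j)\big).$$

Hence $a^T(y-x^*)\le w(\Phi(y)-\Phi(x^*))\le0$. □

The lemma has a direct consequence for single-objective interval programming.

**Corollary 2** *Let $P$ have height $k$. Every box of objective vectors contains a box whose sides are $1/(k+1)$ times as long and on which one vertex of $P$ is optimal throughout. The factor is best possible, even for vertices in $\{0,\dots,k\}^n$.*

**Proof** For the box $[\underline a,\overline a]$, apply Lemma 1 with $t^l:=\underline a+\frac{l}{k+1}(\overline a-\underline a)$ and $w=1$.

For sharpness, take the box $[0,1]^{k+1}$ and the convex hull of all permutations of $(0,\dots,k)$. If a vertex with $x_i>x_j$ is optimal for $a$, then $a_i\ge a_j$. So the $k+1$ sides of a sub-box with a common optimal vertex are subintervals of $[0,1]$ with disjoint interiors. □

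### 2.2 Case (V): $\exists C\in\mathbf C\ \forall\lambda\in\boldsymbol\lambda$

**Proposition 3** *The pair $(\mathbf C,\boldsymbol\lambda)$ guarantees (V)-efficiency at height $k$ if and only if it has a $k$-ladder. If it has none, there is a counterexample whose vertices have all coordinates in $\{0,\dots,k\}$.*

**Proof** *Sufficiency.* Repeating or deleting columns preserves the existence of a ladder, so we may assume that the cost matrix is $\mathbf C$. Apply Lemma 1 to $t^1,\dots,t^k$, and define $C^*\in\mathbf C$ by $C^*_{*j}:=C^{i_j}_{*j}$. For every $\lambda\in\boldsymbol\lambda$, the vector $a=(C^*)^T\lambda$ satisfies (5) by (3). Thus $C^*$ is a certificate of $x^*$.

*Necessity.* We construct a sequence of polytopes and obtain a ladder as a limit of their certificates. Take variables $x_{jr}$ for $j=1,\dots,n$ and $r=1,\dots,N$. The variables with first index $j$ form *group* $j$ and have the cost column $\mathbf C_{*j}$. For $x\in\{0,\dots,k\}^{n\times N}$ define $q(x)\in\mathbb R^{k\times n}$ by

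$$q_{ij}(x):=\tfrac1N\,\big|\{r;\ x_{jr}\ge i\}\big|.$$

Let $B\subseteq\mathbb R^{k\times n}$ be the closed Euclidean ball with center and radius

$$q^\circ_{ij}:=1-\frac{i}{k+1},\qquad \eta:=\frac1{6(k+1)}.$$

Put $B_N:=B\cap\frac1N\mathbb Z^{k\times n}$. With the convention $q_{0j}=1$ and $q_{k+1,j}=0$, every $q\in B$ satisfies

$$q_{ij}-q_{i+1,j}\ge\tfrac1{k+1}-2\eta=4\eta,\qquad i=0,\dots,k.$$

So every point of $B_N$ equals $q(x)$ for some $x$, and in such an $x$ each value $0,\dots,k$ occurs at least $4\eta N$ times in each group. For large $N$ the polytope

$$P_N:=\operatorname{conv}\{x\in\{0,\dots,k\}^{n\times N};\ q(x)\in B\}$$

is nonempty. Suppose that it has a (V)-efficient vertex $x^N$ for all large $N$.

The certificates of $x^N$ form a convex set. Permuting variables that share both their group and their value in $x^N$ preserves $P_N$, the point $x^N$ and this set. By averaging, we get a certificate in which the column of a variable depends only on its group and its value. That is, there are $C^{0,N},\dots,C^{k,N}\in\mathbf C$ such that a variable of group $j$ and value $i$ has the column $C^{i,N}_{*j}$.

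Fix $\lambda\in\boldsymbol\lambda$ and write $a_{ij}:=\lambda^TC^{i,N}_{*j}$. Exchanging the values $i-1$ and $i$ of two variables in group $j$ gives a feasible point. By optimality of $x^N$,

$$a_{i-1,j}\le a_{ij}. \tag{7}$$

Next, let $q'\in B_N$ and $d:=q'-q(x^N)$. For all $i,j$, raise $Nd_{ij}^+$ variables of group $j$ from $i-1$ to $i$, and lower $Nd^-_{ij}$ of them from $i$ to $i-1$. Since $|d_{ij}|\le2\eta$, at most $4\eta N$ variables of a group leave any one value. Hence all the moves can use distinct variables. The resulting point $y$ has $q(y)=q'$, so it is feasible, and

$$\sum_{i,j}\big(a_{i-1,j}\,d^+_{ij}-a_{ij}\,d^-_{ij}\big)\le0. \tag{8}$$

Pass to a subsequence along which $C^{i,N}\to C^i\in\mathbf C$ for all $i$ and $q(x^N)\to q^*\in B$. The subsequence does not depend on $\lambda$. Each point of $B$ is a limit of points of $B_N$. Therefore (7) and (8) hold with $a_{ij}=\lambda^TC^i_{*j}$ and $d=q'-q^*$, for all $\lambda\in\boldsymbol\lambda$ and all $q'\in B$.

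By (7), the box $Z:=\{z\in\mathbb R^{k\times n};\ a_{i-1,j}\le z_{ij}\le a_{ij}\}$ is nonempty. Inequality (8) says that

$$\max_{q'\in B}\ \min_{z\in Z}\ \langle z,q'-q^*\rangle\le0.$$

By the minimax theorem, there is $z\in Z$ such that $q^*$ maximizes $\langle z,\cdot\rangle$ on $B$. Since $B$ is a ball, either $z=0$ or $q^*=q^\circ+\eta z/\|z\|_2$. In both cases $z=w(q^*-q^\circ)$ with $w=\|z\|_2/\eta$. The numbers $t^i_j:=q^*_{ij}-q^\circ_{ij}$ do not depend on $\lambda$, and the membership $z\in Z$ is exactly (3). □

### 2.3 Case (IV): $\forall\lambda\in\boldsymbol\lambda\ \exists C\in\mathbf C$

In a 1-ladder we may take $C^0=\underline C$ and $C^1=\overline C$. A 1-ladder thus amounts to a vector $t$ such that

$$\forall\lambda\in\boldsymbol\lambda\ \exists w\ge0:\quad \underline C^T\lambda\le wt\le\overline C^T\lambda. \tag{9}$$

**Proposition 4** *For every $k\ge1$, the pair $(\mathbf C,\boldsymbol\lambda)$ guarantees (IV)-efficiency at height $k$ if and only if some $t$ satisfies (9). In that case, on an arbitrary polytope, every maximizer of $t^Tx$ is (IV)-efficient.*

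**Proof** For fixed $\lambda$, the vectors $C^T\lambda$ with $C\in\mathbf C$ fill the box $[\underline C^T\lambda,\overline C^T\lambda]$. So (9) gives $C\in\mathbf C$ with $C^T\lambda=wt$. This proves sufficiency and the last claim.

Conversely, let $x^*$ be a (IV)-efficient vertex of a 0/1 polytope. Let $C^*$ have the upper endpoint column where $x^*_j=1$ and the lower endpoint column where $x^*_j=0$. Then $\lambda^TC^*(y-x^*)\le\lambda^TC(y-x^*)$ for all admissible $\lambda$ and $C$ and all feasible $y$. Hence $x^*$ is (V)-efficient. All 0/1 polytopes have height $k$, so Proposition 3, applied at height one, gives a 1-ladder. □

Testing (IV)-efficiency of a given point is co-NP-complete (Hladík 2023). The guarantee is easier to test.

**Proposition 5** *For rational data, one can find $t$ satisfying (9), or decide that there is none, by a linear program of polynomial size.*

**Proof** Put $\ell_j(\lambda):=\lambda^T\underline C_{*j}$ and $u_j(\lambda):=\lambda^T\overline C_{*j}$. If $\ell_j\le0\le u_j$ on all of $\boldsymbol\lambda$, set $t_j:=0$. Let $J$ be the set of the other indices.

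Negating a column of $\mathbf C$ together with $t_j$ preserves (9). So we may assume that for each $j\in J$ the function $\ell_j$ is positive somewhere on $\boldsymbol\lambda$. This forces $t_j>0$. With $\xi_j:=1/t_j$, eliminating $w$ turns (9) into

$$u_j(\lambda)\ge0,\qquad \xi_i\ell_i(\lambda)\le\xi_ju_j(\lambda)\qquad\text{for all } i,j\in J,\ \lambda\in\boldsymbol\lambda.$$

By homogeneity, $\xi>0$ can be replaced by $\xi\ge e$. Each condition states that $v^T\lambda\ge0$ on $\boldsymbol\lambda$ for a vector $v$ affine in $\xi$. This is equivalent to $v^T\lambda_c\ge|v|^T\lambda_\Delta$, which becomes linear with $p$ auxiliary variables. □

### 2.4 The remaining cases

**Proposition 6** *At every height, (I)-efficiency is always guaranteed. Each of (II)- and (III)-efficiency is guaranteed if and only if $C_\Delta=0$. (VI)-efficiency is guaranteed if and only if $C_\Delta=0$ and a 1-ladder exists.*

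**Proof** The first claim holds because $P$ is compact. If $C_\Delta=0$, then (II) and (III) coincide with (I), and (VI) coincides with (IV).

Suppose that some column has nonzero radius. Assign it to both variables of the segment with endpoints $(1,0)$ and $(0,1)$. At either vertex, give the lower endpoint column to the variable equal to 1 and the upper endpoint column to the other variable. The vertex is then optimal for no $\lambda>0$. So there is no (III)-efficient solution, and hence no (II)- or (VI)-efficient one. □

### 2.5 Relative accuracies

The next result, together with Proposition 6, gives the last column of Table 1.

**Proposition 7** *Let $\varepsilon,\delta\in[0,1)$. All problems with data (4) and a feasible polytope of height $k$ have a (V)-efficient solution if and only if*

$$\rho\ge\kappa^k. \tag{10}$$

*They all have a (IV)-efficient solution if and only if $\rho\ge\kappa$. Below either threshold there is a counterexample with two criteria and vertices in $\{0,\dots,k\}^n$.*

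**Proof** Assume (10) and define

$$C^i:=(1-\varepsilon)\big(\kappa^iC_c^+-\kappa^{k-i}C_c^-\big),\qquad t^i:=(1-\varepsilon)(1-\delta)\big(\kappa^iC_c^+-\kappa^{k-i+1}C_c^-\big)^T\lambda_c.$$

We have $C^i\in\mathbf C$ because $(1-\varepsilon)\kappa^k\le1+\varepsilon$. Every $\lambda\in\boldsymbol\lambda$ satisfies $(1-\delta)\lambda_c\le\lambda\le\kappa(1-\delta)\lambda_c$. This gives $(C^{i-1})^T\lambda\le t^i\le(C^i)^T\lambda$, so we have a $k$-ladder with $w=1$.

Conversely, let $C_c$ be the $2\times 2$ identity matrix, let $\lambda_c=e$, and suppose that a $k$-ladder exists. Then $C^i=\operatorname{diag}(\alpha_i,\beta_i)$ with $\alpha_i,\beta_i\in[1-\varepsilon,1+\varepsilon]$. Let $w'$ and $w''$ be the scalars in (3) for the weights $(1+\delta,1-\delta)$ and $(1-\delta,1+\delta)$. They are positive because $(C^0)^T\lambda>0$. From (3),

$$\frac{(1+\delta)\alpha_{i-1}}{w'}\le t^i_1\le\frac{(1-\delta)\alpha_i}{w''},\qquad \frac{(1+\delta)\beta_{i-1}}{w''}\le t^i_2\le\frac{(1-\delta)\beta_i}{w'}.$$

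Multiplying gives $\alpha_i\beta_i\ge\kappa^2\alpha_{i-1}\beta_{i-1}$. Hence $\rho^2\ge\alpha_k\beta_k/(\alpha_0\beta_0)\ge\kappa^{2k}$.

Repeating columns preserves (4) and the number of criteria. The claims on (V) now follow from Proposition 3. Those on (IV) follow from the case $k=1$ and the proof of Proposition 4. □

The function $x\mapsto\ln\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at zero. So the simpler condition $\varepsilon\ge k\delta$ implies (10). Some bound on the height is indispensable, since for $\delta>0$ no $\varepsilon<1$ satisfies (10) for all $k$.

## 3 Examples

**Example 1** Let $P$ be the triangle with vertices $(0,5)$, $(3,3)$ and $(5,0)$, and let

$$\mathbf C=\begin{pmatrix}[1,\rho]&0\\0&[1,\rho]\end{pmatrix},\qquad\boldsymbol\lambda=([1,2],[1,2])^T.$$

Here $k=2$ and $\kappa=2$. The vertex $(3,3)$ is optimal exactly when the ratio $\lambda_1C_{11}/(\lambda_2C_{22})$ lies in $[\frac23,\frac32]$. For a fixed $C$, this ratio covers $[\gamma/2,2\gamma]$, where $\gamma=C_{11}/C_{22}$. So $(3,3)$ is never (V)-efficient. It is nevertheless the unique optimum for the midpoint data. The midpoint heuristic therefore fails however wide the costs are.

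The other two vertices are (V)-efficient if and only if $\rho\ge3$. For $\rho=\kappa^2=4$, the ladder is $C^i=\operatorname{diag}(2^i,2^i)$ and $t^i=2^ie$. The function (6) takes the values $14,12,14$ at the three vertices. It selects, for instance, $(5,0)$ with the certificate $\operatorname{diag}(4,1)$.

For the triangle with vertices $(0,1+a)$, $(a,a)$ and $(1+a,0)$, where $1<a<2$, a (V)-efficient solution exists if and only if $\rho\ge2a$. As $a\to2$, this approaches the threshold (10).

**Example 2** Take a feasible transportation problem with integer supplies and demands, in which no customer orders more than three units. Its feasible set has height 3. Suppose that every cost coefficient may be adjusted by 5%. By Proposition 7, a (V)-efficient plan exists if the weights are known within 1.6%, and a (IV)-efficient plan exists if they are known within 5%. This holds for any numbers of suppliers, customers and criteria.

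## 4 Extensions

Throughout this section the data have the form (4) with $\varepsilon>0$ and $C_c\neq0$. The vector $g:=|C_c|^T\lambda_c$ measures the sizes of the cost columns.

### 4.1 Arbitrary polytopes

When the height is large, an approximate version of (V)-efficiency can still be guaranteed. After a translation, assume that $0\le x_j\le R_j$ on $P$, with $R_j>0$. For $x\in P$ define

$$C(x):=C_c+C_\Delta\operatorname{diag}\Big(\frac{2x_j}{R_j}-1\Big)\in\mathbf C,\qquad \Psi(x):=\lambda_c^TC_cx+\varepsilon\sum_j\frac{g_j}{R_j}\,x_j(x_j-R_j).$$

For $x,y\in P$ and $d:=y-x$, expanding the quadratic gives

$$\Psi(y)-\Psi(x)=\lambda_c^TC(x)d+\varepsilon\sum_j\frac{g_j}{R_j}d_j^2.$$

Since $|C(x)|\le2|C_c|$, every vector $\mu$ with $|\mu-\lambda_c|\le L\lambda_\Delta$ satisfies

$$\mu^TC(x)d\le\Psi(y)-\Psi(x)+\sum_jg_j\Big(2L\delta|d_j|-\frac{\varepsilon}{R_j}d_j^2\Big). \tag{11}$$

**Proposition 8** *There are a vertex $x^*$ and $C\in\mathbf C$ such that*

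$$\lambda^TC(y-x^*)\le\frac{\delta^2}{\varepsilon}\sum_jg_jR_j\qquad\text{for all }\lambda\in\boldsymbol\lambda,\ y\in P.$$

**Proof** The convex function $\Psi$ attains its maximum on $P$ at a vertex $x^*$. Take $C=C(x^*)$ and use (11) with $L=1$. The $j$th bracket is at most $\delta^2R_j/\varepsilon$. □

For the midpoint optimum and $C=C_c$, the corresponding estimate is $\delta\sum_jg_jR_j$. For fixed $\varepsilon$, choosing the costs thus makes the bound quadratic in the imprecision of the weights.

### 4.2 Finding the guaranteed solution

At height one, the function (6) agrees on the vertices with $(t^1)^Tx$ up to a constant. So under (10), one linear program finds a (V)-efficient solution. Height two is already hard, as the following construction will show.

Let $0<\delta<\varepsilon<1$ and let $s\ge1$. Let $Q=-Q\subseteq\mathbb R^m$ be a polytope with vertices in $\{0,\pm1\}^m$, and put $\nu:=\max_{y\in Q}\|y\|_1$. The feasible set is the pyramid

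$$P(Q):=\{(x,z);\ x=e+zy,\ y\in Q,\ 0\le z\le1\}.$$

Its vertices are the apex $(e,0)$ and the points $(e+y,1)$ with $y$ a vertex of $Q$. There are $p=2m+1$ criteria, with midpoints

$$x_1,\ -x_1,\ \dots,\ x_m,\ -x_m,\ -\theta z,\qquad\text{where }\ \theta:=\frac{2(\varepsilon-\delta)s}{1-\varepsilon}. \tag{12}$$

We set $\lambda_c=e$ and define the radii by (4).

**Lemma 9** *If $\nu\le s$, then no point other than the apex is (V)-efficient. If*

$$\delta(1-\varepsilon)^2\nu\ge(\varepsilon-\delta)(1+\varepsilon)s, \tag{13}$$

*then the apex is not (V)-efficient.*

**Proof** Fix $C\in\mathbf C$. In (2), the coefficient of $x_j$ is $\lambda_{2j-1}\alpha_j-\lambda_{2j}\beta_j$ with $\alpha_j,\beta_j\in[1-\varepsilon,1+\varepsilon]$. As $\lambda$ varies, these coefficients range independently over intervals $I_j$. Each $I_j$ has lower endpoint at most $2(\varepsilon-\delta)$, upper endpoint at least $-2(\varepsilon-\delta)$, and radius at least $2\delta(1-\varepsilon)$. Independently of them, the coefficient of $z$ can be made smaller than $-\theta(1-\varepsilon)$, and it can be made larger than $-\theta(1+\varepsilon)$.

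Let $\nu\le s$ and consider a vertex $(e+y,1)$. Choose the lower endpoint of $I_j$ where $y_j=1$, the upper endpoint where $y_j=-1$, and the smallest coefficient of $z$. The value of this vertex minus the value of the apex is then less than $2(\varepsilon-\delta)s-\theta(1-\varepsilon)=0$. So no vertex other than the apex is (V)-efficient, and hence no other point is.

Now assume (13) and take $y\in Q$ with $\|y\|_1=\nu$. Replacing $y$ by $-y$ if necessary, we may assume that its inner product with the vector of midpoints of the $I_j$ is nonnegative. For suitable weights, the value of $(e+y,1)$ minus the value of the apex is then greater than $2\delta(1-\varepsilon)\nu-\theta(1+\varepsilon)$. This number is nonnegative by (13). □

**Proposition 10** *Finding a (V)-efficient solution is NP-hard, even if $P$ is given by linear inequalities, its vertices lie in $\{0,1,2\}^n$, and $\varepsilon=2\delta$, so that a solution always exists.*

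**Proof** It is NP-complete to decide whether a family of triples admits a 0/1 coloring of its elements with no monochromatic triple (Lovász 1973; Schaefer 1978). List the triples one after another, which gives $m$ positions in total.

Let $U$ consist of all $u\in[0,1]^m$ whose sum over the positions of each triple lies in $[1,2]$. Let $V$ consist of all $v\in[0,1]^m$ that agree on positions holding the same element. Both are 0/1 polytopes, and both are invariant under $u\mapsto e-u$. Hence $Q:=U+V-e$ satisfies $Q=-Q$ and has its vertices in $\{0,\pm1\}^m$. We have $\nu=m$ if and only if $U$ and $V$ share a 0/1 point, that is, if and only if a coloring exists. Otherwise $\nu\le m-1$.

Put $s:=m-1$ and $\varepsilon:=2\delta:=\frac1{3m}$. If $\nu=m$, then (13) holds, because

$$(1-\varepsilon)^2m\ge m-\tfrac23\ge(1+\varepsilon)(m-1).$$

To get an explicit description, keep $u$ and $v$ as variables with zero costs and impose

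$$x=e+u+v-ze,\qquad u\in zU,\qquad v\in zV,\qquad0\le z\le1.$$

This is a linear system of polynomial size. It describes a pyramid over a copy of $U\times V$, all its vertex coordinates lie in $\{0,1,2\}$, and its projection to $(x,z)$ is $P(Q)$. Efficiency depends only on this projection. A (V)-efficient solution exists by Proposition 7. By Lemma 9, any such solution has $z>0$ if and only if a coloring exists. □

Wider costs make the search easier. We quantify this by the number of linear optimizations over $P$, each returning an optimal vertex. The test set and the hidden sign vector in the next two proofs adapt techniques for approximating diameters of convex bodies given by oracles (see Brieden et al. 2001). Put

$$\Gamma:=\frac{\sum_jg_j}{\min\{g_j;\ g_j>0\}}.$$

**Proposition 11** *Let the vertices of $P$ lie in $\{0,\dots,k\}^n$, and let $\varepsilon\ge4kL\delta$ for an integer $L\ge1$. Then a (V)-efficient vertex and its certificate can be found by solving*

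$$O\big(k^2\,\Gamma\,p^2\,2^{4p/L^2}\big)$$

*linear programs over $P$.*

**Proof** We first construct a set of test weights. Split $\{1,\dots,p\}$ into $\lceil p/b\rceil$ blocks of size at most $b:=\max\{1,\lfloor L^2/3\rfloor\}$. Note that $b\ge L^2/4$. There is an explicit multiset $H\subseteq\{\pm1\}^p$ of size $O(p^2)$ on which the coordinates are uniform and 4-wise independent (Alon et al. 1986). Let $S$ consist of all vectors obtained from members of $H$ by negating some of the blocks. Then $|S|=O(p^22^{4p/L^2})$.

Let $v\in\mathbb R^p$ and let $I$ be a block. For a random $h\in H$, the sum $X:=\sum_{i\in I}h_iv_i$ satisfies $\mathbb EX^2=\|v_I\|_2^2$ and $\mathbb EX^4\le3\|v_I\|_2^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives

$$\mathbb E|X|\ge\|v_I\|_2/\sqrt3\ge\|v_I\|_1/\sqrt{3b}.$$

So $\mathbb E|X|\ge\|v_I\|_1/L$ for $L\ge2$. The same holds for $L=1$, where the blocks are singletons. Summing over the blocks, we get $\max_{h\in S}h^Tv\ge\|v\|_1/L$ for all $v$. Thus $[-1,1]^p\subseteq L\operatorname{conv}S$, and $\boldsymbol\lambda$ lies in the convex hull of the vectors

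$$\mu_h:=\lambda_c+L\operatorname{diag}(h)\lambda_\Delta,\qquad h\in S.$$

Define $C(x)$ and $\Psi$ as in Sect. 4.1, with $R_j=k$. Start at a vertex $x$ maximizing $\lambda_c^TC_cx$. For each $h\in S$, maximize $\mu_h^TC(x)y$ over $y\in P$. If $x$ is optimal in all these programs, then by convexity $C(x)$ is a certificate of $x$, and we stop. Otherwise move to a vertex $y$ with $\mu_h^TC(x)(y-x)>0$ and repeat.

In such a move, $d=y-x$ is integral. It is nonzero in some coordinate with $g_j>0$, because the other cost columns vanish. Since $2L\delta\le\varepsilon/(2k)$, inequality (11) yields

$$\Psi(y)-\Psi(x)>\frac{\varepsilon}{2k}\sum_jg_jd_j^2\ge\frac{\varepsilon}{2k}\min\{g_j;\ g_j>0\}.$$

The linear term $\lambda_c^TC_cx$ of $\Psi$ is maximal at the start, and the remaining term always lies in $[-\frac{\varepsilon k}{4}\sum_jg_j,\,0]$. So there are at most $k^2\Gamma/2$ moves. □

The exponential factor cannot be avoided by any method that sees $P$ only through linear optimization.

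**Proposition 12** *Let $K\ge2$ and $m\ge2K$ be integers, and let $p=2m+1$, $n=m+1$, $\varepsilon=\frac15$ and $\delta=\varepsilon/K$. There are data (4) with $\Gamma=O(p)$ for which the following holds. Suppose that a randomized algorithm accesses $P$ only through a linear optimization oracle. Suppose also that it returns a (V)-efficient solution with probability at least $\frac23$, for every polytope with vertices in $\{0,1,2\}^n$ and every such oracle. Then it makes at least $\frac16\exp\big(m/(32K^2)\big)$ oracle calls in the worst case.*

**Proof** Use the data (12) with $s:=\lfloor m/(2K)\rfloor\ge m/(4K)$. Then $g=(2,\dots,2,\theta)$ and $s/4\le\theta\le s/2$, so $\Gamma=O(p)$.

Let $Q_0$ be the convex hull of all vectors in $\{0,\pm1\}^m$ with exactly $s$ nonzero entries. For $\sigma\in\{\pm1\}^m$ let $Q_\sigma:=\operatorname{conv}(Q_0\cup\{\sigma,-\sigma\})$. For $Q_0$ we have $\nu=s$. For $Q_\sigma$ we have $\nu=m$, and (13) holds because

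$$\tfrac{16}{25}m\ge\tfrac35m\ge\tfrac65(K-1)s.$$

By Lemma 9, the apex is the only correct output for $P(Q_0)$, and it is an incorrect output for every $P(Q_\sigma)$.

Each vertex of $Q_0$ is also a vertex of $Q_\sigma$, since the smallest face of $[-1,1]^m$ containing it contains at most one other generator of $Q_\sigma$. Fix an oracle for $P(Q_0)$. Let the oracle for $P(Q_\sigma)$ return the same vertex whenever that vertex is still optimal.

Consider an objective whose $x$-part is $a$. The two oracles can differ on it only if $|a^T\sigma|>\max_{y\in Q_0}a^Ty$. Let $\tau$ be the $s$th largest of the numbers $|a_j|$, and let $a'$ arise from $a$ by truncating the entries to $[-\tau,\tau]$. Then

$$\max_{y\in Q_0}a^Ty=\sum_j(|a_j|-\tau)^++s\tau,\qquad|a^T\sigma|\le\sum_j(|a_j|-\tau)^++|a'^T\sigma|.$$

So the oracles differ only if $|a'^T\sigma|>s\tau$. For uniformly random $\sigma$, Hoeffding's inequality bounds the probability of this event by

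$$2\exp\big(-s^2/(2m)\big)\le2\exp\big(-m/(32K^2)\big)=:\pi.$$

Suppose that the algorithm makes at most $T$ calls. Run it on $P(Q_0)$ and on $P(Q_\sigma)$ with the same random bits. The queries in the first run are independent of $\sigma$, so the runs differ with probability at most $T\pi$. The first run returns the apex with probability at least $\frac23$, and the second with probability at most $\frac13$. Hence $T\pi\ge\frac13$. □

To compare the two bounds, let $k=2$, let $\Gamma$ be polynomial in $p$, and let $\varepsilon/\delta=K\ge8$. Proposition 11 applies with $L=\lfloor K/8\rfloor$. Together with Proposition 12, it shows that the worst-case number of oracle calls is $\exp(\Theta(p/K^2))$, up to factors polynomial in $p$. So the ratio $\varepsilon/\delta=2$ already ensures existence, whereas polynomially many calls suffice only from a ratio of order $\sqrt{p/\log p}$ on.

## 5 Conclusion

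On polytopes of height $k$, with repetition of cost columns allowed, we determined which interval data guarantee each of the six kinds of efficient solutions. If the costs may be chosen after the weights, their relative width only has to match that of the weights. If they must be chosen first, the exact requirement is $\rho\ge\kappa^k$, regardless of the size of the problem. From height two on, the guaranteed solution can be hard to find.

Three questions remain open. We do not know whether the existence of a $k$-ladder can be tested in polynomial time for general interval data and $k\ge2$. The hardness proof relies on a degenerate vertex, so the search problem for nondegenerate polytopes is unresolved. Finally, Proposition 11 depends linearly on $\Gamma$, and it is not clear whether a dependence on $\log\Gamma$ is possible.
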